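# Unique Factorization of Hierarchical Clustering Methods for Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies hierarchical clustering of asymmetric networks in stages. At each resolution one method forms clusters, the clusters are contracted, and a second method is applied to the contracted network. This composition preserves the axioms of value and transformation. We ask whether the final dendrograms determine the stages that produced them, and we answer the question for all scale invariant admissible methods. If such a method is a composition of irreducible methods, then the stages and their order are unique, and every other decomposition arises by grouping consecutive stages. Every remaining method, nonreciprocal clustering among them, can be split into arbitrarily many stages. The methods of the first kind therefore form a free semigroup. No locality, excisiveness or computability is assumed. We also show how to read each stage off the output of the composition, determine when one multistage semi-reciprocal method refines another, and show that uniqueness fails if only linear changes of scale are respected.

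## I. Introduction

On finite metric spaces, a short list of axioms singles out single linkage among hierarchical clustering methods [2]. Directed dissimilarities leave more room. Carlsson, Mémoli, Ribeiro and Segarra [1] call a method *admissible* if it satisfies their axioms of value and transformation. They prove that all admissible methods lie between reciprocal and nonreciprocal clustering, and they construct several intermediate families; see also [3]. Later work describes large classes of methods by generating motifs [4], [5].

The proof of the nonreciprocal bound in [1] uses a network whose nodes are the clusters present at a given resolution. This network can be clustered again, as is routine in multilevel algorithms [6], [7]. On symmetric networks nothing is gained, since single linkage finds nothing new in a second round. On asymmetric networks the second round matters. Consider four nodes whose only small dissimilarities are

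$$a\leftrightarrow a',\qquad b\leftrightarrow b',\qquad a\to b,\qquad b'\to a'. \tag{1}$$

Reciprocal clustering finds $\{a,a'\}$ and $\{b,b'\}$. After contraction these two clusters influence each other, and a second round merges them.

Admissible methods thus form a semigroup, and it is natural to ask which identities hold in it. Can two different pipelines agree on every network? One might expect so. A coarse second stage could hide the difference between two first stages, and a coarse first stage could destroy every pattern on which two second stages disagree. We show that neither effect produces an identity between pipelines of irreducible scale invariant stages.

To our knowledge the question has not been considered. The closest work in clustering is that of Mémoli and Pinto [5], who obtain methods from functors on digraphs and compose those functors on a fixed node set, without contraction. The limit of repeated reciprocal clustering appears as the radical equivalence of a digraph in [11]. The model for our result is the theorem of the Neumanns [8] and Shmel'kin [9] that the nontrivial proper varieties of groups form a free semigroup. We borrow its plan of proving cancellation and refinement by means of a product construction. The role of wreath products is played here by an instance of the standard arc replacement operation for digraphs [10].

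### A. Unique factorization

Composition is defined in Section III, where the main result is stated. A scale invariant admissible method either has exactly one factorization into irreducible stages, or has no such factorization and can be subdivided indefinitely (Theorem 1). The proof is completed in Section VI, which also gives a refinement theorem that applies to methods of the second kind.

### B. Recovery of stages

The proof rests on networks that isolate one stage from the others (Section IV). A single example in which a further reciprocal round changes the output of a method is enough to pass any network through that method intact. A single example in which a preliminary reciprocal round changes the output is enough to make the method report what the preceding stage did. Together these constructions recover both stages from their composition (Section V).

### C. Examples and limits

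All semi-reciprocal methods are irreducible, and we give a complete rule for comparing their compositions (Section VII). Scale invariance cannot be weakened to invariance under changes of units (Section VIII).

## II. Preliminaries

A *network* $N=(X,A)$ is a finite nonempty set with a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A *hierarchical clustering method* $\mathcal H$ assigns to it an ultrametric $u$ on $X$. Equivalently, it assigns the dendrogram whose clusters at resolution $\delta$ are the classes of the relation $u(x,y)\le\delta$. A map $\phi:(X,A)\to(X',A')$ is *dissimilarity reducing* if $A'(\phi(x),\phi(y))\le A(x,y)$ for all $x,y$. Following [1], a method is *admissible* if it satisfies the first two conditions below.

*(A1) Axiom of Value.* The nodes of a two-node network with dissimilarities $\alpha,\beta$ merge at resolution $\max(\alpha,\beta)$.

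*(A2) Axiom of Transformation.* A dissimilarity reducing map between networks is also dissimilarity reducing between the output ultrametrics.

*(A3) Scale Invariance.* Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish exactly at $0$. If the output for $A$ is $u$, then the output for $\psi\circ A$ is $\psi\circ u$.

### A. Methods as rules on digraphs

A *digraph* is a finite nonempty set with a reflexive relation $\to$. An *arc* is a pair $x\to y$ with $x\ne y$. A *homomorphism* is a map preserving $\to$, so it may collapse arcs. The two-node digraph with one arc is denoted by $\mathsf E$. The one with both arcs is the *digon* $\mathsf D$. Every map into $\mathsf D$ is a homomorphism.

A *rule* $H$ assigns to every digraph an equivalence relation $\sim_H$ on its nodes, in such a way that homomorphisms send equivalent nodes to equivalent nodes. We say that $H$ *merges* equivalent nodes. A rule is *admissible* if it merges the nodes of $\mathsf D$ but not those of $\mathsf E$.

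For a network $N$, let $G_\delta(N)$ be the digraph in which $x\to y$ when $A(x,y)\le\delta$. The following dictionary is routine; compare [5].

**Proposition 1.** *The relation*

$$u(x,y)\le\delta\iff x\sim_H y\ \text{ in } G_\delta(N) \tag{2}$$

*defines a bijection between scale invariant admissible methods and admissible rules.*

*Proof:* See the Appendix. ∎

For $t\ge2$, the *semi-reciprocal* rule $\mathrm{SR}_t$ is generated by the pairs of nodes joined in each direction by a directed path of at most $t-1$ arcs. The *reciprocal* rule is $\mathrm R=\mathrm{SR}_2$. The classes of the *nonreciprocal* rule $\mathrm{NR}$ are the strongly connected components. By [1, Theorem 4], the output of every admissible method satisfies

$$u^{\mathrm{NR}}\le u\le u^{\mathrm R}. \tag{3}$$

Write $H\le K$ if $K$ merges every pair that $H$ merges, and let $\mathrm I$ be the *trivial* rule, which merges no distinct nodes. We use two facts repeatedly.

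First, a nontrivial rule merges the nodes of $\mathsf D$, because any two distinct nodes can be mapped onto them. Hence every nontrivial rule satisfies $H\ge\mathrm R$, and a rule below an admissible rule is admissible or trivial.

Second, suppose that a subdigraph $F$ of $G$ is a *retract*, meaning that some homomorphism $G\to F$ fixes its nodes. Then two nodes of $F$ are equivalent in $F$ if and only if they are equivalent in $G$.

## III. Multistage Clustering

Given a partition of a network, the *contracted network* has the blocks as nodes and dissimilarities $\min_{x\in B,\,y\in B'}A(x,y)$. Let $\mathcal H$ and $\mathcal K$ satisfy (A2). At resolution $\delta$, the method $\mathcal H*\mathcal K$ contracts the clusters that $\mathcal H$ forms at $\delta$. It then unites those blocks that $\mathcal K$ clusters together at $\delta$ in the contracted network.

The corresponding operation on rules is as follows. Let $G/H$ be the digraph of $H$-classes, with $B\to B'$ if $x\to y$ for some $x\in B$ and $y\in B'$. Define $HK$ by

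$$x\sim_{HK}y\ \text{ in } G\iff [x]\sim_K[y]\ \text{ in } G/H. \tag{4}$$

Stages are thus applied from left to right. A homomorphism $G\to G'$ induces a homomorphism $G/H\to G'/H$, so $HK$ is a rule. The product is associative and has identity $\mathrm I$. It is monotone in both factors, since $H\le H'$ gives a homomorphism $G/H\to G/H'$. In particular, $H\le HK$ and $K\le HK$.

**Proposition 2.** *The operation $*$ is an associative operation on methods satisfying (A2), and it preserves admissibility. If $\mathcal H$ and $\mathcal K$ are the methods of admissible rules $H$ and $K$, then $\mathcal H*\mathcal K$ is the method of $HK$, and*

$$(\mathcal H*\mathcal K)(X,A)=\mathcal K(X,\;u\otimes A\otimes u), \tag{5}$$

*where $u$ is the output of $\mathcal H$ and $\otimes$ is the min-max matrix product.*

*Proof:* See the Appendix. ∎

From here through Section VII we identify scale invariant admissible methods with their rules. A *factorization* is an expression as a product of admissible rules. An admissible rule is *irreducible* if it is not a product of two admissible rules.

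**Theorem 1.** *Every scale invariant admissible method $P$ satisfies exactly one of the following.*

*(i) $P=H_1\cdots H_m$ with all $H_i$ irreducible, and every factorization of $P$ is obtained by grouping consecutive factors of this product. In particular, the sequence $H_1,\dots,H_m$ is unique.*

*(ii) $P$ has a factorization with $m$ factors for every $m\ge1$, and has no factorization into irreducible rules.*

We say that $P$ has *length* $m$ in case (i) and infinite length in case (ii). The next two sections prepare the proof.

## IV. Replacing Arcs by Legs

A *leg* is a digraph $L$ with two marked nodes, a *center* $c$ and a *port* $p$, which may coincide. We write $(G,x,y)$ for the digraph $G$ with center $x$ and port $y$. A *leg map* is a homomorphism preserving both marks. A rule $H$ *closes* $L$ if $c\sim_Hp$, that is, if the marks of the leg $L/H$ coincide.

The concatenation $L_1\uplus L_2$ glues the port of $L_1$ to the center of $L_2$ and keeps the two outer marks. Collapsing either factor gives a leg map onto the other, which is a retraction. We write $L^n$ for the $n$-fold concatenation.

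Given a digraph $F$, construct $F[L]$ by replacing each arc $e=(v,w)$ with two copies of $L$. Their centers are glued to $v$ and $w$, and their ports are joined by an arc, the *bridge* of $e$:

$$v\ \overset{L}{\text{———}}\ p\ \longrightarrow\ p\ \overset{L}{\text{———}}\ w .$$

The *star* of $v$ consists of $v$ and all copies of $L$ attached to it. The stars partition $F[L]$, and bridges are the only arcs between them. Three properties are immediate.

*(B1) Functoriality.* A leg map $L\to L'$ induces a homomorphism $F[L]\to F[L']$. A homomorphism $F\to F'$ induces a homomorphism $F[L]\to F'[L]$, in which the copies belonging to a collapsed arc go to a single node. Both send stars into the corresponding stars.

*(B2) Collapse.* Collapsing the stars is a homomorphism $F[L]\to F$. It is a retraction when $c=p$.

*(B3) Closed legs.* If $H$ closes $L$, then $v\mapsto[v]$ is a homomorphism $F\to F[L]/H$.

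Although a rule may depend on global features of a digraph, it has very little freedom on these constructions.

**Lemma 1.** *Let $H$ be admissible.*

*(a) $(L_1\uplus L_2)/H=(L_1/H)\uplus(L_2/H)$. Thus $H$ closes $L_1\uplus L_2$ if and only if it closes both factors.*

*(b) Let $q:F[L]\to F[L/H]$ be the natural map. Nodes with the same image are $H$-equivalent. If $z\sim_Hz'$ and $q(z)\ne q(z')$, then $z,z'$ lie in different stars and $q(z),q(z')$ are ports. Unless $H$ closes $L$, these ports are the two ends of one bridge.*

*Proof:* (a) Each factor is a retract. If a node of $L_1$ is equivalent to a node of $L_2$, the two retractions show that each is equivalent, within its factor, to the glued node.

(b) The first assertion follows from the inclusions of the copies of $L$. An isolated node of $F$ is merged with no other node, because it can be separated from the rest by a homomorphism to $\mathsf E$. So suppose that $z\sim_H z'$, where $z$ and $z'$ lie in copies belonging to arcs $e$ and $e'$.

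We use two kinds of homomorphism $F[L]\to L$. The map $f_e$ is the identity on both copies belonging to $e$ and sends all other nodes to $c$. The map $g_v$ is the identity on every copy attached to $v$ and sends all nodes outside the star of $v$ to $p$. Both collapse every bridge.

Suppose that $z,z'$ lie in one star. If $e=e'$, then $f_e$ shows that they are equivalent in $L$. If $e\ne e'$, then $f_e$ and $f_{e'}$ show that each is equivalent to $c$ in $L$. In both cases $q(z)=q(z')$.

Suppose that they lie in the stars of $v\ne w$. The maps $g_v$ and $g_w$ show that each is equivalent to $p$ in $L$. If $e\ne e'$, then $f_e$ shows that $z$ is also equivalent to $c$, so $H$ closes $L$. ∎

**Definition 1.** A leg $L$ *insulates* $H$ if $H$ does not merge the two ends of a bridge in $\mathsf D[L]$.

The two bridges of $\mathsf D[L]$ are exchanged by an automorphism, so it suffices to check one. This single test controls every $F[L]$.

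**Lemma 2.** *Let $H$ be admissible.*

*(a) If $L$ insulates $H$, then for every $F$ the rule $H$ merges no nodes from different stars of $F[L]$, and*

$$F[L]/H=F[L/H]. \tag{6}$$

*(b) If $L$ insulates $H$, so does every leg with a leg map to $L$. In particular, so does every concatenation with $L$ as a factor.*

*(c) If the marks of $L$ are joined by an arc in either direction and $H$ does not close $L$, then $L$ insulates $H$.*

*(d) If $H\mathrm R\ne H$, then some leg is closed by $H$ and insulates $H$.*

*Proof:* (a) Suppose that nodes in the stars of $v\ne w$ are merged. Mapping $F$ to $\mathsf D$ so as to separate $v$ from $w$, we may assume $F=\mathsf D$. By Lemma 1(b), two ports in different stars are merged. Either they are the ends of a bridge, or $H$ closes $L$ and all four ports are merged. Both cases contradict insulation. Hence the $H$-classes are the fibers of $q$. Since $q$ is onto on nodes and arcs, (6) follows.

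(b) Apply (B1).

(c) Map $\mathsf D[L]$ to $L$ by the identity on one copy, sending all other nodes to $c$. Choose the copy at the head of a bridge if $c\to p$, and at its tail if $p\to c$. This is a homomorphism, and it sends the ends of that bridge to inequivalent nodes.

(d) Some quotient $W/H$ contains a digon. Thus $W$ has arcs $a\to b$ and $b'\to a'$ with $a\sim_Ha'$, $b\sim_Hb'$ and $a\not\sim_Hb$. The leg

$$L=(W,a,a')\uplus(W,b,b')$$

is closed by $H$. Let $v,w$ be the nodes of $\mathsf D$, and map $\mathsf D[L]$ to $W$ as follows. The two copies belonging to $(v,w)$ are collapsed to $a$ and $b$. Of the copies belonging to $(w,v)$, the one at $w$ is projected onto $(W,b,b')$ and the one at $v$ onto $(W,a,a')$. The bridges go to $a\to b$ and $b'\to a'$, so this is a homomorphism. Since $a\not\sim_Hb$, the leg insulates $H$. ∎

## V. Recovery of Stages

Call an admissible rule $H$ *unsaturated* if $H\mathrm R\ne H$, and *sensitive* if $\mathrm RH\ne H$. An irreducible rule has both properties, because either equality would be a factorization.

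**Theorem 2.** *Let $H$ be unsaturated, and let $L$ be any leg that is closed by $H$ and insulates $H$.*

*(a) For every rule $K$, every digraph $F$ and all $x,y\in F$,*

$$x\sim_Ky\ \text{ in }F\iff x\sim_{HK}y\ \text{ in }F[L]. \tag{7}$$

*(b) If $K$ is sensitive, there is a digraph $T$ with nodes $\sigma,\tau$, depending only on $K$, such that for every digraph $G$ and all $x,y\in G$,*

$$x\sim_Hy\ \text{ in }G\iff\sigma\sim_{HK}\tau\ \text{ in }T[L\uplus(G,x,y)]. \tag{8}$$

Part (b) uses the following lemma, which says that a sensitive rule can test whether two nodes are equal.

**Lemma 3.** *If $K$ is sensitive, there is a digraph $T$ with nodes $\sigma,\tau$ such that, for every leg $Q$, we have $\sigma\sim_K\tau$ in $T[Q]$ if and only if the marks of $Q$ coincide.*

*Proof:* Some digraph $G$ has two nodes that $K$ separates in $G$ and merges in $G/\mathrm R$. We can pass from $G$ to $G/\mathrm R$ by contracting one digon at a time. Consider the first step at which the two nodes become equivalent. It gives a digraph $G'$, nodes $x\not\sim_Ky$, and a contraction $\pi:G'\to T$ of one digon such that $\sigma=\pi(x)$ and $\tau=\pi(y)$ are $K$-equivalent. We have $\sigma\ne\tau$, since $K$ merges the nodes of a digon.

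If the marks of $Q$ coincide, then $T$ is a subdigraph of $T[Q]$, so $\sigma\sim_K\tau$ there.

Otherwise, define a map $T[Q]\to G'$. Send each node of $T$ to one of its preimages, with $\sigma\mapsto x$ and $\tau\mapsto y$. Send the bridge of each arc $e$ to an arc of $G'$ lying over $e$. Send the remaining nodes of each star to the image of its center. Every star is mapped into a fiber of $\pi$, which is a single node or a digon, so the map is a homomorphism. Therefore $\sigma\not\sim_K\tau$ in $T[Q]$. ∎

*Proof of Theorem 2:* By (6), $F[L]/H=F[L/H]$. By (B2), this digraph retracts onto $F$, which proves (7).

For (8), put $Q=L\uplus(G,x,y)$. This leg insulates $H$, so $T[Q]/H=T[Q/H]$. By Lemma 3, $HK$ merges $\sigma$ and $\tau$ exactly when $H$ closes $Q$. By Lemma 1(a), this happens exactly when $x\sim_Hy$ in $G$. ∎

**Corollary 1.** *If $H$ is unsaturated and $HK=HK'$, then $K=K'$. A product of unsaturated rules is unsaturated.*

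*Proof:* The first statement follows from Lemma 2(d) and (7). For the second, $HK\mathrm R=HK$ would give $K\mathrm R=K$. ∎

## VI. Unique Factorization

To compare two factorizations, we must show that one first stage is an initial part of the other. The following proposition does this with no assumption on the second factorization.

**Proposition 3.** *Let $H$ be unsaturated and $K$ irreducible. If $HK=H'K'$ with $H',K'$ admissible, then $H=H'M$ for some rule $M$.*

We first reduce the conclusion to the existence of a suitable leg.

**Lemma 4.** *Let $HK=H'K'$ be factorizations with $H$ unsaturated and $K$ sensitive. Suppose that a leg $L$ is closed by $H$ and insulates both $H$ and $H'$. Then $H=H'M$ for some rule $M$.*

*Proof:* Take $T,\sigma,\tau$ from Theorem 2(b). On any digraph $F$, define

$$x\approx y\iff\sigma\sim_{K'}\tau\ \text{ in }T[(L/H')\uplus(F,x,y)].$$

By (B1), homomorphisms preserve $\approx$. Hence the equivalence relation it generates is a rule $M$.

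For any digraph $G$, the leg $L\uplus(G,x,y)$ insulates $H'$. Equation (6) and Lemma 1(a) give

$$T[L\uplus(G,x,y)]/H'=T[(L/H')\uplus(G/H',[x],[y])].$$

Together with (8) and $HK=H'K'$, this shows that $x\sim_Hy$ in $G$ if and only if $[x]\approx[y]$ in $G/H'$. In particular, $\approx$ is already an equivalence relation on $G/H'$, where it therefore equals $\sim_M$. Thus $H=H'M$. ∎

*Proof of Proposition 3:* Choose a leg $L$ that is closed by $H$ and insulates $H$. After concatenating it with its mirror image, we may assume that an automorphism of $L$ exchanges the marks. Every $L^n$ is closed by $H$ and insulates $H$. By Lemma 4, it suffices to show that some $L^n$ insulates $H'$.

Put $\bar L=L/H'$, so that $L^n/H'=\bar L^n$. Define two equivalence relations on each digraph $F$.

- $U_n$ is generated by the pairs $v,w$ whose stars in $F[L^n]$ contain $H'$-equivalent nodes.
- $V_n$ relates $v$ and $w$ when $v\sim_{K'}w$ in $F[\bar L^n]$.

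By (B1), both are rules. The leg map $L^{n+1}\to L^n$ gives $U_{n+1}\le U_n$ and $V_{n+1}\le V_n$. On each digraph both sequences are eventually constant, and their limits $U$ and $V$ are rules.

**Claim 1.** *$K=UV$.*

*Proof:* Fix $F$. Choose $n$ such that $U_n=U$ on $F$ and $V_n=V$ on $F/U$, and put $Y=F[L^n]/H'$. By (7) and $HK=H'K'$,

$$x\sim_Ky\ \text{ in }F\iff[x]\sim_{K'}[y]\ \text{ in }Y. \tag{9}$$

By Lemma 1(b), $Y$ is obtained from $F[\bar L^n]$ by identifying certain ports. The natural homomorphism $F[\bar L^n]\to(F/U)[\bar L^n]$ respects these identifications. Indeed, if $H'$ closes $L$, the identified ports are nodes of $F$ in one $U$-class. Otherwise they are the ends of the bridge of an arc inside one $U$-class, and that bridge is collapsed. We obtain a homomorphism $Y\to(F/U)[\bar L^n]$. By (9), $K\le UV$ on $F$.

For the converse, call two nodes of $Y$ *linked* if they are the images of the marks under a homomorphism $\bar L^j\to Y$ for some $j\ge1$. If this holds for $j$, it holds for all larger $j$. Since the marks of $\bar L$ can be exchanged, being linked is an equivalence relation.

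The center of each star is linked to its ports. By Lemma 1(b), two different stars containing $H'$-equivalent nodes have ports with the same image in $Y$. Hence all centers and ports in the stars of one $U$-class are linked.

The rule $H'K'\ge H$ closes $L$, so $K'$ closes $\bar L$. Linked nodes are therefore $K'$-equivalent, and (9) gives $U\le K$ on $F$.

Now choose a node $v_B$ in each $U$-class $B$. For large $j$ there is a homomorphism $(F/U)[\bar L^j]\to Y$ with $B\mapsto[v_B]$. To construct it, send the bridge of each arc $B\to B'$ to the image of the bridge of some arc of $F$ from $B$ to $B'$. Each copy of $\bar L^j$ can then be filled in, because the prescribed images of its marks are linked. Since $V\le V_j$, the relation $B\sim_VB'$ implies $v_B\sim_Kv_{B'}$ by (9). Together with $U\le K$, this gives $UV\le K$ on $F$. ∎

We return to the main proof. Each of $U,V$ lies below $K$, so each is admissible or trivial. Since $K$ is irreducible, one of them is trivial. If $U=\mathrm I$, some $U_n$ separates the nodes of $\mathsf D$. Then $L^n$ insulates $H'$ and we are done.

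It remains to exclude the case $V=\mathrm I$, in which $K=U$. Here $H'$ does not close $L$, since otherwise (B2) would give $V=K'$.

By Lemma 2(d), some leg $(F,x,y)$ is closed by $K$ and insulates $K$. We have $x\ne y$, because a leg with equal marks insulates no admissible rule. Put $G=F[L]$. Since $K=U\le U_1$, Lemma 1(b) provides a sequence $x=x_0,\dots,x_r=y$ with the following property. For each $i$, some bridge of $G$, in one direction or the other, has $H'$-equivalent ends $z_i$ and $z_i'$ in the stars of $x_{i-1}$ and $x_i$, respectively. Form the leg

$$Q=(G,z_1,z_1')\uplus\cdots\uplus(G,z_r,z_r').$$

The rule $H'$ closes $Q$. By (B3), $H'K'$ merges the two nodes of $\mathsf D$ in $\mathsf D[Q]$.

On the other hand, $z_1\not\sim_Hz_1'$ because $L$ insulates $H$. By Lemma 2(c) and (b), $Q$ insulates $H$, so $\mathsf D[Q]/H=\mathsf D[Q/H]$. Collapsing stars gives a homomorphism $G/H\to F$. Applying it to every factor gives a leg map $Q/H\to(F,x,y)$. Hence $Q/H$ insulates $K$, and $HK$ separates the two nodes of $\mathsf D$ in $\mathsf D[Q]$. This contradicts $HK=H'K'$. ∎

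*Proof of Theorem 1:* Suppose that $P$ has no factorization into irreducible rules. Then every factorization has a factor that can be split, which gives (ii).

Suppose instead that $P=H_1\cdots H_m$ with irreducible factors. We show by induction on $m$ that every factorization $P=H'K'$ has the form

$$H'=H_1\cdots H_i,\qquad K'=H_{i+1}\cdots H_m,\qquad1\le i<m. \tag{10}$$

For $m=1$ there is no such factorization. For $m\ge2$, the rule $H=H_1\cdots H_{m-1}$ is unsaturated by Corollary 1. Proposition 3 with $K=H_m$ gives $H=H'M$. If $M$ is trivial, then $H'=H$. Otherwise $M$ is admissible and the induction hypothesis applies to $H$. In both cases $H'=H_1\cdots H_i$ for some $1\le i<m$. This rule is unsaturated, and cancelling it gives (10).

A factorization with more factors is handled by applying (10) to its first factor and repeating the argument on the remaining product. This proves (i), which is incompatible with (ii). ∎

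**Corollary 2.** *The methods of finite length form a free semigroup on the irreducible methods. Length is additive, and every factor of a method of finite length has finite length. Two methods of finite length commute if and only if they are powers of a common method.*

*Proof:* The first two sentences restate Theorem 1. The last is a standard property of free semigroups. ∎

**Remark 1.** By additivity of length, every method of finite length is unsaturated and sensitive. Let $P=H_1\cdots H_m$ and fix $i$. We can remove the stages after $H_i$ by (8) and the stages before it by (7). Thus whether $H_i$ merges two nodes of $G$ is decided by one evaluation of $P$, on a digraph of size linear in the number of nodes and arcs of $G$. In particular, if $P$ is computable in polynomial time, then so is each of its stages.

### A. Methods of infinite length

Nonreciprocal clustering is idempotent, so it has infinite length. By (3), it satisfies $H\,\mathrm{NR}=\mathrm{NR}$ for every admissible $H$. Thus arbitrary factorizations of such a method need not be related.

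Call a factorization $HK$ *tight* if $H\mathrm RK\ne HK$. By Corollary 1, this holds exactly when $H$ is unsaturated and $K$ is sensitive. Tight factorizations are compatible whatever the length of the method.

**Theorem 3.** *Let $HK=H'K'$ be tight factorizations. After possibly exchanging them, there is a rule $M$ with $H=H'M$ and $K'=MK$.*

*Proof:* Let $L$ and $L'$ be the legs given by Lemma 2(d) for $H$ and $H'$. If $L$ insulates $H'$, Lemma 4 gives $H=H'M$, and cancelling $H'$ gives $K'=MK$.

Otherwise, mark $\mathsf D[L]$ at the ends of a bridge. The resulting leg $Q$ is closed by $H'$, and it insulates $H$ by Lemma 2(c). Then $Q\uplus L'$ is closed by $H'$ and insulates both rules. The same argument now applies with the factorizations exchanged. ∎

## VII. Intermediate Clustering Methods

Let $\mathrm R^\infty$ be the rule that repeats reciprocal clustering until nothing changes. A product of $m$ admissible rules lies above $\mathrm R^m$. Hence every method of infinite length lies above $\mathrm R^\infty$. Case (i) of Theorem 1 therefore applies as soon as a method separates, in a single digraph, two nodes that $\mathrm R^\infty$ merges. Likewise, every admissible rule that does not lie above $\mathrm R^2$ is irreducible.

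For semi-reciprocal stages we can determine all inequalities between pipelines.

**Proposition 4.** *We have $\mathrm{SR}_{s_1}\cdots\mathrm{SR}_{s_m}\le\mathrm{SR}_{t_1}\cdots\mathrm{SR}_{t_n}$ if and only if there are indices $j_1<\dots<j_m$ with $s_i\le t_{j_i}$ for all $i$.*

*Proof:* Sufficiency follows from monotonicity. For necessity we use induction on $m$, reading an empty product as $\mathrm I$. The case $m=0$ is trivial.

Let $C$ be the directed cycle with $2s_1-2$ nodes, marked at antipodal nodes. Put $L=C^k$, where $k\ge1$ exceeds every $t_j$. Then $\mathrm{SR}_{s_1}$ closes $L$. A directed cycle in $F[L]$ is either a copy of $C$, or uses a bridge and has more than $2k$ arcs. The pairs generating $\mathrm{SR}_t$ lie on closed walks of at most $2t-2$ arcs. Hence $\mathrm{SR}_{t_j}$ merges no nodes from different stars, and it merges no distinct nodes at all when $t_j<s_1$.

Taking $F=\mathsf D$ shows that some $t_j\ge s_1$. Let $j$ be the first such index. For every $F$ we have homomorphisms

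$$F\to F[L]/\mathrm{SR}_{s_1},\qquad F[L]/(\mathrm{SR}_{t_1}\cdots\mathrm{SR}_{t_j})\to F.$$

Suppose that $\mathrm{SR}_{s_2}\cdots\mathrm{SR}_{s_m}$ merges two nodes of $F$. By the first homomorphism, the left product merges them in $F[L]$, and hence so does the right product. By the second, $\mathrm{SR}_{t_{j+1}}\cdots\mathrm{SR}_{t_n}$ merges them in $F$. The induction hypothesis completes the proof. ∎

In particular $\mathrm R^2\not\le\mathrm{SR}_t$, so every admissible rule below some $\mathrm{SR}_t$ is irreducible. This includes the reciprocal, semi-reciprocal and algorithmic intermediate methods of [1].

**Remark 2.** Irreducible methods also occur above $\mathrm R^\infty$. Let $J$ be the rule generated by the pairs that $\mathrm R^\infty$ or $\mathrm{SR}_3$ merges, and suppose that $J=HK$ is a factorization. One of $H,K$ merges two nodes of the directed triangle $C_3$, and hence all three by rotation. If $H$ does, then $HK$ merges the nodes of $\mathsf D$ in $\mathsf D[L]$, where $L$ is a long chain of triangles. If $K$ does, then $HK$ merges the nodes of $C_3$ in $C_3[L]$, where $L$ is a long chain of digons. In both digraphs, neither $\mathrm R^\infty$ nor $\mathrm{SR}_3$ merges nodes of different stars. This contradiction shows that $J$ is irreducible.

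## VIII. Alternative Axiomatic Constructions

Axiom (A3) may be weakened to *linear scale preservation* [4], which allows only the changes of scale $\psi(\alpha)=\lambda\alpha$ with $\lambda>0$. Uniqueness does not survive this change.

**Proposition 5.** *Some linear scale preserving admissible method has two different factorizations into linear scale preserving admissible methods, none of which is a composition of two admissible methods.*

*Proof:* Let $\mathcal R$ be reciprocal clustering, and let $\mathcal R'$ be the method with output $2u^{\mathrm R}$. Put $\mathcal A=\mathcal R*\mathcal R'$ and $\mathcal B=\mathcal R'*\mathcal R$. Both satisfy (A1) and (A2) and preserve linear scale. By associativity,

$$\mathcal A*\mathcal R=\mathcal R*\mathcal B.$$

Give the arcs of (1) dissimilarity $1$ and all other ordered pairs of distinct nodes dissimilarity $2$. At resolution $1$ the stage $\mathcal R'$ does nothing, so each of $\mathcal A,\mathcal B,\mathcal R$ produces two clusters. By (3), a composition of two admissible methods produces one. Hence none of the three is such a composition.

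Now lower the dissimilarities of the arcs to $1/2$. At resolution $1$, the method $\mathcal A$ produces one cluster and $\mathcal R$ produces two. Thus $\mathcal A\ne\mathcal R$, and the factorizations differ. ∎

## IX. Conclusion

The extremal bounds of [1] describe where admissible methods lie. We have described how the scale invariant ones decompose. Those of finite length are words in irreducible methods, different words give different methods, and each letter can be recovered from the outputs of the whole word. The others lie between iterated reciprocal clustering and nonreciprocal clustering, and any two of their tight factorizations still have a common refinement.

### A. Future developments

We have not classified the identities among methods of infinite length. It is also natural to ask whether a version of Theorem 1 holds for linear scale preserving methods once stages violating (A1) are allowed, since the two factorizations in Proposition 5 then have a common refinement.

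## Appendix: Proofs in Sections II and III

*Proof of Proposition 1:* Let $\mathcal H$ satisfy (A1)–(A3). Turn a digraph into a network by giving its arcs dissimilarity $1$ and its other ordered pairs of distinct nodes dissimilarity $2$. Let $H$ be the partition that $\mathcal H$ produces at resolution $1$. Homomorphisms are dissimilarity reducing, so $H$ is a rule, and it is admissible by (A1). For $\delta>0$, relation (2) follows from (A3) with $\psi=1$ on $(0,\delta]$ and $\psi=2$ on $(\delta,\infty)$. It also holds for $\delta=0$, because an admissible rule merges no distinct nodes in a digraph without arcs. Relation (2) determines $H$, since every digraph is some $G_\delta(N)$.

Conversely, let $H$ be an admissible rule. Its partitions of the digraphs $G_\delta(N)$ are nested and right continuous, and they change only at values of $A$. They start with singletons and end with one block. Hence (2) defines an ultrametric whose values are values of $A$. Axioms (A1) and (A2) follow directly from the definition of an admissible rule.

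For (A3), let $\delta'$ be the largest value of $A$ with $\psi(\delta')\le\delta$. Then $G_\delta(X,\psi\circ A)=G_{\delta'}(X,A)$, and $u(x,y)\le\delta'$ holds exactly when $\psi(u(x,y))\le\delta$. ∎

*Proof of Proposition 2:* For $\delta\le\delta'$, the natural map between the networks contracted at $\delta$ and at $\delta'$ is dissimilarity reducing. By (A2) for $\mathcal K$, the partitions of $\mathcal H*\mathcal K$ are nested. They are right continuous because the contracted network is constant just to the right of each $\delta$ and its dendrogram is right continuous. The boundary conditions are clear.

By (A2) for $\mathcal H$, a dissimilarity reducing map induces one between the contracted networks, which gives (A2) for the composition. Axiom (A1) is immediate when both factors satisfy it. Associativity holds because two successive contractions equal the contraction by the resulting partition.

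Contraction commutes with passing to $G_\delta$, so the composition corresponds to the rule $HK$. Finally, $x\to y$ in $G_\delta(X,u\otimes A\otimes u)$ exactly when $[x]\to[y]$ in $G_\delta(N)/H$. The projection between these digraphs and each of its sections are homomorphisms, and distinct nodes in one fiber form a digon. Hence $K$ merges $x,y$ in the first digraph exactly when it merges $[x],[y]$ in the second, which proves (5). ∎
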